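# The selected slope in marginal quantile regression: a uniform limit theorem in the sharp range log p = o(n^{1/3})

Claude

*Autonomous unpublished manuscript*

**Summary.** Wang, McKeague and Qian found the limit law of the *t*-statistic of the best-fitting predictor in marginal quantile regression, for a fixed number $p$ of predictors and a local linear model. We give a Gaussian approximation for the selected index and its slope that holds whenever $\log p=o(n^{1/3})$, jointly over finitely many quantile levels. It needs no linear model, covers null, weak and strong signals at once, and allows ties for the best predictor. We assume bounded, pairwise non-collinear predictors, bounded marginal slopes, bounded Lipschitz conditional densities and well-conditioned marginal Hessians. In the same range, under conditions on the kernel, the bandwidth and the pre-test threshold, the bootstrap test of Wang, McKeague and Qian has asymptotically exact size. The range of the Gaussian approximation is sharp. For every $c_0>0$ there is a smooth null model in which, at $\log p\sim c_0n^{1/3}$, the selected slope is positive with probability close to 1, although its Gaussian counterpart is symmetric.

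*Keywords*: Bahadur representation; Bootstrap; High dimension; Marginal regression; Post-selection inference; Quantile regression

## 1. Introduction

Let a real response $Y$ and candidate predictors $X_1,\ldots,X_p$ be observed on $n$ independent subjects. One way to look for an effect on the $\tau$th quantile of $Y$ is to fit $p$ one-predictor quantile regressions, keep the one with the smallest loss and report its *t*-statistic. We study the law of this statistic when $p$ may be much larger than $n$.

The procedure is due to Wang, McKeague and Qian (2018), hereafter WMQ, who built on the least squares test of McKeague and Qian (2015). Their theorem 1 gives two limit laws under a linear quantile model with fixed $p$. One applies in an $n^{-1/2}$-neighbourhood of the null hypothesis. The other applies at alternatives with a unique best predictor. Their theorem 2 justifies an adaptive bootstrap. They left the case of diverging $p$ open.

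We settle that case for the limit law and for the size of the test. The conditions are those of Section 2.3: bounded predictors and slopes, no nearly collinear pair of predictors, regular conditional densities and Hessians, and a suitable kernel and bandwidth.

(a) If $\log p=o(n^{1/3})$, the selected index equals that of an explicit Gaussian model with probability tending to 1, and the normalized slopes differ by $o_p\{(\log p)^{-1/2}\}$. No linear model, local parameter or unique best predictor is needed, so the result is new even for fixed $p$.

(b) In the same range the WMQ test has asymptotically exact size, provided that its pre-test threshold dominates $(\log p)^{1/2}$. The pre-test may also be dropped.

(c) Statement (a) is false at $\log p\sim c_0n^{1/3}$ for every $c_0>0$, and no choice of standard error repairs it.

There are two obstacles. The first is the non-linearity of the fits. The usual uniform bound on the $p$ Bahadur remainders has order $n^{-1/4}(\log p)^{3/4}$, which is small enough only if $\log p=o(n^{1/5})$. A better central limit theorem for linear statistics does not remove this restriction. We bound the remainder only where it can affect the selection. To do so we compare the minimum loss rule with a randomized rule that is insensitive to each observation, and we use the fact that each remainder depends mainly on a small fraction of the sample. The randomization appears only in the proof. The second obstacle is that the selection criterion is quadratic in the noise near the null hypothesis and linear far from it. We show that the winner is separated from the other predictors in both regimes and in all intermediate ones.

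The closest high dimensional results concern other statistics. Tang *et al.* (2022) studied a maximum of marginal quantile scores with a multiplier bootstrap, which avoids fitting and comparing the $p$ regressions. For least squares, Hill (2026) treated the maximum of the marginal slopes, and Luedtke and van der Laan (2018) gave intervals for the maximal correlation. Imaizumi and Otsu (2021) and Belloni *et al.* (2024) approximated the law of the maximizer of an empirical process. For maxima of sums, Chernozhukov *et al.* (2022) reached $\log p=o(n^{1/5})$. Further bounds are in Fang *et al.* (2023), Gao and Zhang (2026) and the preprints arXiv:2612.19649 and arXiv:2612.39623, and we claim nothing new for sums. To our knowledge, none of these works gives the law of a loss-selected quantile regression in the range (a).

Several of our tools have earlier sources. The fact that stable selection limits selection bias comes from adaptive data analysis (Dwork *et al.*, 2015; Bassily *et al.*, 2016; Feldman and Steinke, 2017; see also Zrnic and Jordan, 2023). Steinke and Ullman (2017) used it to bound maxima, and lemma 2 is a version of it for suprema of empirical processes. Lemma 4 is the standard smoothing and interpolation argument (Chatterjee, 2005; Röllin, 2013; Chernozhukov *et al.*, 2013). The integration by parts in lemma 5 is a familiar device for Gibbs measures (Talagrand, 2011).

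Section 2 states the results and Section 3 discusses their limits. All proofs are in Appendix A.

## 2. Main results

### 2.1. Marginal quantile regression

For each $n$ we observe $n$ independent copies of $(Y,X_1,\ldots,X_p)$. Their law $P$ and the dimension $p\ge2$ may depend on $n$. Write $\mathbb P_n$ for the empirical measure, $\mathbb G_n=n^{1/2}(\mathbb P_n-P)$ and
$$\ell=\log(2p).$$
Let $\mathcal T\subset(0,1)$ be a fixed set of $L$ levels. We omit the argument $\tau\in\mathcal T$ where possible. Put $\psi(u)=\tau-I(u<0)$, $\rho(u)=u\psi(u)$ and $\tilde X_k=(1,X_k)^{\rm T}$, and let $q$ be a $\tau$th quantile of $Y$.

Let $\gamma_k=(\alpha_k,\theta_k)^{\rm T}$ minimize $P\{\rho(Y-\gamma^{\rm T}\tilde X_k)-\rho(Y-q)\}$. Define the residual, score and gain of predictor $k$ by
$$e_k=Y-\gamma_k^{\rm T}\tilde X_k,\qquad \xi_k=\psi(e_k)\tilde X_k,\qquad g_k=\rho(Y-q)-\rho(e_k).$$
With $f_k(\cdot\mid X_k)$ denoting the conditional density of $Y$, put
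$$J_k=E[f_k(\gamma_k^{\rm T}\tilde X_k\mid X_k)\tilde X_k\tilde X_k^{\rm T}],\qquad \Omega_k=P\xi_k\xi_k^{\rm T},\qquad \sigma_k^2=(J_k^{-1}\Omega_kJ_k^{-1})_{22}.$$
Let $k_0$ be any maximizer of $Pg_k$, and put $\theta_0=\theta_{k_0}$. The null hypothesis is $H_0:\theta_0=0$. By lemma 1 it holds if and only if every $\theta_k$ is 0.

Let $\hat\gamma_k=(\hat\alpha_k,\hat\theta_k)^{\rm T}$ be any measurable minimizer of $\mathbb P_n\rho(Y-\gamma^{\rm T}\tilde X_k)$, with residual $\hat e_k$. Following Powell (1991) and WMQ, define $\hat\sigma_k$ by substituting
$$\hat J_k=\mathbb P_n\{h^{-1}\mathcal K(\hat e_k/h)\tilde X_k\tilde X_k^{\rm T}\},\qquad \hat\Omega_k=\mathbb P_n\{\psi^2(\hat e_k)\tilde X_k\tilde X_k^{\rm T}\},$$
where $\mathcal K$ is a kernel and $h=h_n$ is a bandwidth. The WMQ statistics are
$$\hat k=\arg\min_k\mathbb P_n\rho(\hat e_k),\qquad \hat\theta_n=\hat\theta_{\hat k},\qquad\hat\sigma_n=\hat\sigma_{\hat k},\qquad T_n=n^{1/2}\hat\theta_n/\hat\sigma_n .$$
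Ties between indices are broken in favour of the smallest.

### 2.2. Gaussian model

Let $\mathbb G$ be the centred Gaussian process with ${\rm cov}(\mathbb Gf,\mathbb Gf')={\rm cov}_P(f,f')$. The same process is used at all levels. Put $U_k=J_k^{-1}\mathbb G\xi_k$, and let $W_k\sim N(0,\sigma_k^2)$ be its second coordinate. Define
$$H_k=nPg_k+n^{1/2}\mathbb Gg_k+\tfrac12U_k^{\rm T}J_kU_k,\qquad K=\arg\max_kH_k. \tag{1}$$
The three terms of $H_k$ are the population gain, its sampling fluctuation and the extra gain from fitting two coefficients. Keeping all three lets one model cover every signal strength.

### 2.3. Limiting behaviour in growing dimension

There are constants $B\ge1$ and $\Lambda$, free of $n$, such that the following hold for all large $n$, all $\tau\in\mathcal T$ and all $j\ne k$.

*Assumption 1.* We have $|X_k|\le B$, and the covariance matrix of $(X_j,X_k)$ has smallest eigenvalue at least $1/B$.

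*Assumption 2.* Given $(X_j,X_k)$, the response has a density bounded by $B$. The function $y\mapsto f_k(y\mid X_k)$ is Lipschitz with constant $\Lambda$.

*Assumption 3.* We have $|\theta_k|\le B$, and $J_k$ has smallest eigenvalue at least $1/B$.

*Assumption 4.* The kernel is a bounded even probability density, non-increasing on $[0,\infty)$, with finite first absolute moment. The bandwidth satisfies $h\ge(\ell/n)^{1/2}$ and $h\ell\to0$.

These conditions involve at most two predictors at a time, so the full covariance matrix may be dense or singular. WMQ use a bandwidth of order $n^{-1/3}$, which meets assumption 4 exactly when $\log p=o(n^{1/3})$.

**Theorem 1.** Suppose that assumptions 1–4 hold and $\log p=o(n^{1/3})$. For each $n$, the sample and $\mathbb G$ can be defined on one probability space so that, for all $\tau\in\mathcal T$,
$$\Pr\{\hat k(\tau)=K(\tau)\}\to1,\qquad n^{1/2}(\hat\theta_n-\theta_K)=W_K+o_p(\ell^{-1/2}),\qquad \hat\sigma_n=\sigma_K+o_p(\ell^{-1}). \tag{2}$$

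The sequence of laws is arbitrary, so the conclusion is uniform over the laws that satisfy assumptions 1–3 with given constants. The error rates in (2) are small enough to approximate distribution functions.

**Corollary 1.** Under the conditions of theorem 1, the total variation distance between the laws of $(\hat k(\tau))_{\tau\in\mathcal T}$ and $(K(\tau))_{\tau\in\mathcal T}$ tends to 0. Moreover, for any numbers $c_k(\tau)$, which may depend on $n$, and any fixed $A$,
$$\sup_{|t_\tau|\le A\ell^{1/2}}\left|\Pr\left\{\frac{n^{1/2}(\hat\theta_n-c_{\hat k})}{\hat\sigma_n}\le t_\tau,\ \tau\in\mathcal T\right\}-\Pr\left\{\frac{W_K+n^{1/2}(\theta_K-c_K)}{\sigma_K}\le t_\tau,\ \tau\in\mathcal T\right\}\right|\to0 .$$
If $n^{1/2}(\theta_K-c_K)=O_p(\ell^{1/2})$ at every level, the supremum may be taken over all of $\mathbb R^L$.

The choice $c_k=0$ gives $T_n$, and $c_k=\theta_0$ gives the statistic in theorem 1 of WMQ. The choice $c_k=\theta_k$ centres the estimator at the slope of the predictor that was actually selected.

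*Remark 1.* For fixed $p$, the conditions of WMQ imply assumptions 1–3 unless two predictors are perfectly correlated. At a fixed alternative with unique $k_0$, the first term in (1) dominates. Then $\Pr(K=k_0)\to1$, which gives their normal limit. Under their local alternatives, expansion (11) below shows that $K$ asymptotically maximizes $(n^{1/2}\theta_k+W_k)^2/(J_k^{-1})_{22}$. This is their selection rule after completing the square, and it gives their second limit.

*Remark 2.* Let $P$ be fixed, with several predictors tied at a positive maximum of $Pg_k$. WMQ exclude this case. By (1) and lemma 1(b), with probability tending to 1, $K$ is the tied index with the largest $\mathbb Gg_k$. The limit of $n^{1/2}(\hat\theta_n-\theta_{\hat k})/\hat\sigma_n$ is $W_k/\sigma_k$ evaluated at that index.

### 2.4. Adaptive bootstrap at one or several quantiles

Let $\mathbb P_n^*$ be the empirical measure of a non-parametric bootstrap sample, and let $\mathbb G_n^*=n^{1/2}(\mathbb P_n^*-\mathbb P_n)$. Put
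$$M_k^*=\mathbb G_n^*\{\psi(\hat e_{\hat k})\tilde X_k\},\qquad K^*=\arg\max_kM_k^{*\rm T}\hat J_k^{-1}M_k^*,\qquad V_n^*=(\hat J_{K^*}^{-1}M^*_{K^*})_2/\hat\sigma_{K^*}.$$
Let $\hat k^*$ and $\hat\theta_n^*$ be the index and slope selected in the bootstrap sample, and put $T_n^*=n^{1/2}\hat\theta_n^*/\hat\sigma_{\hat k^*}$. For a threshold $\lambda_n$, WMQ calibrate $T_n$ by
$$R_n^*=\begin{cases}n^{1/2}(\hat\theta_n^*-\hat\theta_n)/\hat\sigma_{\hat k^*}&\text{if }\max(|T_n|,|T_n^*|)>\lambda_n,\\ V_n^*&\text{otherwise.}\end{cases}$$
The single-level test compares $T_n$ with equal-tailed conditional quantiles of $R_n^*$. The joint test compares $S_n=\sum_\tau T_n^2(\tau)$ with an upper conditional quantile of $S_n^*=\sum_\tau R_n^{*2}(\tau)$. Write $\Pr^*$ for probability given the data.

**Theorem 2.** Suppose that the conditions of theorem 1 hold and that $\lambda_n/\ell^{1/2}\to\infty$ at each level, where $\lambda_n=\infty$ is allowed.

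(a) If $H_0$ holds at every $\tau\in\mathcal T$, then
$$\sup_{t\in\mathbb R^L}\left|{\Pr}^*\{R_n^*(\tau)\le t_\tau,\ \tau\in\mathcal T\}-\Pr\{T_n(\tau)\le t_\tau,\ \tau\in\mathcal T\}\right|$$
and $\sup_t|\Pr^*(S_n^*\le t)-\Pr(S_n\le t)|$ tend to 0 in probability. The rejection probabilities of both tests tend to the nominal level.

(b) If $\lambda_n=\infty$ and $(n/\ell)^{1/2}|\theta_0(\tau)|\to\infty$ for some $\tau\in\mathcal T$, then the test at that level and the joint test have power tending to 1.

Taking $\lambda_n=\infty$ removes the tuning parameter and all refitting in the bootstrap.

### 2.5. Sharpness of the dimension condition

**Theorem 3.** Let $\tau=1/2$, and let the $X_k$ be independent standardized Bernoulli$(1/3)$ variables, independent of $Y$. For all $c_0>0$ and $\eta>0$ there is a $\kappa_0$ with the following property. Suppose that $Y$ has a fixed density $f\le2$ with two bounded derivatives, median 0, $f(0)=1$ and $f'(0)\le-\kappa_0$. If $\log p/n^{1/3}\to c_0$, then assumptions 1–3 and $H_0$ hold, and
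$$\Pr(W_K>0)=\tfrac12,\qquad \liminf_{n\to\infty}\Pr(\hat\theta_n>0)\ge1-\eta .$$
For $\eta<1/2$, no coupling satisfies the second relation in (2).

An example is $f(y)=\exp(-\pi y^2)-\kappa^{-1}b(\kappa^2y)$ with $\kappa$ large, where $b$ is smooth, odd and compactly supported, $b'(0)=1$ and $\int_0^\infty b=0$. The failure concerns the sign of $T_n$, so it occurs for every positive standard error.

## 3. Discussion

Under assumptions 1–3, theorems 1 and 3 identify $\log p=o(n^{1/3})$ as the sharp condition for the Gaussian description of the selected slope. At the boundary, a cubic term in the population loss becomes as large as the gaps between the leading predictors and changes the winner.

Our results are asymptotic, and we have not studied finite samples. We do not treat unbounded predictors, nearly collinear pairs or a continuum of levels. Theorem 2 concerns the bootstrap that the test actually uses. We have not extended the version in WMQ that takes the unknown local parameter as an input, and we do not claim that the range in theorem 2 is the largest possible for a bootstrap.

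## Appendix A

### A.1. Proof of theorem 1

Lemmas 1–3 control the remainders, lemma 4 compares sums with Gaussian vectors, and lemmas 5 and 6 show that the winner is isolated.

Throughout, $c$ and $C$ are positive constants that depend only on $B$, $\Lambda$, $\mathcal T$ and $\mathcal K$. Put
$$\varepsilon=(\ell/n)^{1/2},\qquad\delta=\ell\varepsilon=n\varepsilon^3,\qquad a=n^{1/2}\max_k|\theta_k|+\ell^{1/2},\qquad w=\ell^{1/2}/a\le1 .$$
Let $m=m_n\ge1$ be any sequence with $m^r\varepsilon\to0$ for every $r$. We write $x\lesssim y$ for $x\le Cm^Cy$. The lemmas use assumptions 1–3 and $\varepsilon\to0$, but they do not need $\delta\to0$.

For $y\in\mathbb R^p$ let $\Psi(y)=\log\sum_k\exp(y_k)$ and $\pi_k(y)=\exp\{y_k-\Psi(y)\}$. By convexity,
$$0\le\Psi(y+b)-\Psi(y)\le\sum_k\pi_k(y+b)\,b_k\qquad\text{if all }b_k\ge0. \tag{3}$$

**Lemma 1.** (a) We have $|\alpha_k-q|\le B|\theta_k|$, $|g_k|\le2B|\theta_k|$, $c\theta_k^2\le Pg_k\le C\theta_k^2$ and $c\le\sigma_k\le C$.

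(b) Let $j\neq k$. Let $\mu$ be an affine function of $X_j$ and $\mu'$ an affine function of $X_k$ with slope $b$. If $|\mu-\mu'|\le C$, then $P\{\rho(Y-\mu)-\rho(Y-\mu')\}^2\ge cb^2$.

*Proof.* (a) The population loss is convex. Its Hessian is bounded, Lipschitz and equal to $J_k$ at $\gamma_k$. Hence $\gamma_k$ is the unique minimizer, $P\xi_k=0$, and the excess loss at $\gamma_k+v$ lies between $c\min(|v|^2,|v|)$ and $C|v|^2$.

In particular, $\alpha_k$ is the only $\tau$th quantile of $Y-\theta_kX_k$. This variable is within $B|\theta_k|$ of $Y$, which gives the first two bounds. The third follows by taking $v=(q,0)^{\rm T}-\gamma_k$. The last follows from $\Omega_k\succeq\min(\tau,1-\tau)^2J_k/B$.

(b) Condition on $(X_j,X_k)$ and put $d=|\mu-\mu'|$. The function $y\mapsto\rho(y-\mu)-\rho(y-\mu')$ has slope $\pm1$ between $\mu$ and $\mu'$. Elsewhere its modulus is at least $\min(\tau,1-\tau)d$. For a small constant $\eta$, its modulus is therefore below $\eta d$ with conditional probability at most $2B\eta d\le1/2$. Finally, $Ed^2\ge b^2/B$ by assumption 1. ∎

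Let $\pi_1,\ldots,\pi_p$ be positive functions of the sample that add to 1. Call them *$s$-stable*, where $0<s\le1$, if changing one observation changes each $\log\pi_k$ by at most $s$.

**Lemma 2.** Let $\mathcal F_k$ be a class of functions with envelope $F_k$, and put $D_k=\sup_{f\in\mathcal F_k}|n(\mathbb P_n-P)f|$. For $s$-stable weights,
$$E\sum_k\pi_kD_k\le\max_k\,(ED_k+4nsPF_k).$$

*Proof.* Fix $k$, and let $\mathbb Q$ have density $\pi_k/E\pi_k$ with respect to $P^n$. Under $\mathbb Q$, the $i$th observation has, given its predecessors, a $P$-density $\varrho_i$ with values in $[e^{-s},e^s]$.

Start from a sample $Z'\sim P^n$ and build $Z$ sequentially. With probability $e^{-s}$ put $Z_i=Z_i'$. Otherwise redraw $Z_i$ from the $P$-density $(\varrho_i-e^{-s})/(1-e^{-s})$. Then $Z\sim\mathbb Q$, and
$$E|D_k(Z)-D_k(Z')|\le\sum_iE[\{F_k(Z_i)+F_k(Z_i')\}I(i\text{ redrawn})]\le n(e^s-e^{-s}+1-e^{-s})PF_k .$$
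Thus $E(\pi_kD_k)\le(ED_k+4nsPF_k)E\pi_k$. Now sum over $k$. ∎

We apply lemma 2 to the following classes. Put $t=n^{-1/2}u^{\rm T}\tilde X_k$. For $|u|\le m\ell^{1/2}$ and $j=0,1,2$, let $\mathcal F_k$ contain
$$\begin{gathered}f_{k,u}=\rho(e_k-t)-\rho(e_k)+t\psi(e_k),\qquad \varepsilon\{\psi(e_k-t)-\psi(e_k)\}X_k^j,\\ \varepsilon^2h^{-1}\mathcal K\{(e_k-t)/h\}X_k^j,\qquad\varepsilon^2\psi^2(e_k-t)X_k^j .\end{gathered} \tag{4}$$
These functions are jointly Borel in $u$ and the observation, so the suprema are measurable after completion.

Put $\hat u_k=n^{1/2}(\hat\gamma_k-\gamma_k)$, $M_k=\mathbb G_n\xi_k$ and
$$\hat H_k=n\mathbb P_n\{\rho(Y-q)-\rho(\hat e_k)\},\qquad H_k^\circ=n\mathbb P_ng_k+\tfrac12M_k^{\rm T}J_k^{-1}M_k .$$
Thus $\hat k$ maximizes $\hat H_k$. Let $\mathcal A$ be the event that $|\hat u_k|$, $|M_k|$ and $|J_k^{-1}M_k|$ are at most $m\ell^{1/2}$ for all $k$.

**Lemma 3.** Let $\mathcal K$ be as in assumption 4, and let $\varepsilon\le h\to0$. The following hold for large $n$, and the constants in (a) and (b) do not depend on $\Lambda$.

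(a) Changing one observation changes $D_k$ by an amount $\lesssim\varepsilon$. For $s$-stable weights, $E\sum_k\pi_kD_k\lesssim\delta^{1/2}+s\ell$. Also $\max_kD_k=o_p(\ell)$.

(b) We have $\Pr(\mathcal A^c)\le C/m$. The bootstrap fits satisfy $\Pr(\max_kn^{1/2}|\hat\gamma_k^*-\gamma_k|>m\ell^{1/2})\le C/m$.

(c) On $\mathcal A$, apart from an event of vanishing probability, for all $k$,
$$|\hat H_k-H_k^\circ|+\ell^{1/2}|\hat u_k-J_k^{-1}M_k|+\ell\|\hat J_k-J_k\|+\ell|\hat\sigma_k-\sigma_k|\le C(D_k+m^3\delta+h\ell). \tag{5}$$

*Proof.* (a) We have $|t|\le t_0:=Cm\varepsilon$. The first two types of function in (4) are $\lesssim\varepsilon I(|e_k|\le t_0)$ in modulus. The third is at most $C\varepsilon^2h^{-1}\mathcal K\{(|e_k|-t_0)_+/h\}$, and the fourth is at most $C\varepsilon^2$. The density of $e_k$ is bounded by $B$, and $h\ge\varepsilon$. Hence $\mathcal F_k$ has an envelope with
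$$\sup F_k\lesssim\varepsilon,\qquad PF_k\lesssim\varepsilon^2 .$$
This proves the first assertion.

For a fixed observation, each function in (4) exceeds a given number on a set of $t$ that is an interval or the complement of one. In the $u$-plane this set is bounded by at most two lines. Since $2N$ lines determine $O(N^2)$ faces, $\mathcal F_k$ is a union of ten VC-subgraph classes whose indices are bounded by an absolute constant. For such classes $ED_k\le C(nPF_k^2)^{1/2}$ (van der Vaart and Wellner, 1996, theorems 2.6.7 and 2.14.1). So $ED_k\lesssim\delta^{1/2}$, and lemma 2 gives the second assertion.

For the third, take $\pi=\pi(\varepsilon^{-1/2}D)$, which is $s$-stable with $s\lesssim\varepsilon^{1/2}$. Its entropy is at most $\ell$, so $\max_kD_k\le\sum_k\pi_kD_k+\ell\varepsilon^{1/2}$. Hence $E\max_kD_k\lesssim\ell\varepsilon^{1/2}$.

(b) Let $\nu_i$ be the multinomial bootstrap weights, or $\nu_i=1$ for the original sample. The normalized estimator maximizes the concave function
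$$\Gamma_k(u)=\sum_i\nu_i\{\rho(e_{ik})-\rho(e_{ik}-n^{-1/2}u^{\rm T}\tilde X_{ik})\}.$$
Given the weights, its mean is $-nPf_{k,u}$, and assumption 2 gives
$$nPf_{k,u}=\tfrac12u^{\rm T}J_ku+O(\Lambda n^{-1/2}|u|^3). \tag{6}$$
For large $n$, the mean is thus at most $-R^2/(4B)$ on the circle $|u|=R:=m\ell^{1/2}$.

Put $\bar\nu^2=n^{-1}\sum_i\nu_i^2$, so that $E\bar\nu^2\le2$. Consider the supremum over $|u|\le R$ of the modulus of the centred process. Given the weights, it has mean at most $CR\bar\nu$, by symmetrization and contraction. It is sub-Gaussian about its mean with parameter $CR\bar\nu$, by the bounded difference inequality. Its maximum over $k$ therefore has mean at most $CR\ell^{1/2}$.

By Markov's inequality, with probability at least $1-C/m$, every $\Gamma_k$ is negative on the circle. As $\Gamma_k(0)=0$, all maximizers then lie inside it. The other conditions in $\mathcal A$ follow from $E\max_k|M_k|\le C\ell^{1/2}$.

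(c) For the original sample, $\Gamma_k(u)=u^{\rm T}M_k-n\mathbb P_nf_{k,u}$. By (6), on the disc $|u|\le R$ this is within $D_k+Cm^3\delta$ of $u^{\rm T}M_k-u^{\rm T}J_ku/2$. On $\mathcal A$ both functions are maximized in the disc, which bounds $\hat H_k-H_k^\circ$.

Almost surely no non-vertical line contains three of the points $(X_{ik},Y_i)$. The subgradient condition then gives $|n\mathbb P_n\psi(\hat e_k)\tilde X_k|\le C$. Multiply by $\varepsilon$ and use the second type of function in (4), together with
$$n\varepsilon P[\{\psi(e_k-t)-\psi(e_k)\}\tilde X_k]=-\ell^{1/2}J_ku+O(m^2\delta).$$
The result is $\ell^{1/2}|M_k-J_k\hat u_k|\le C(D_k+m^2\delta)$.

The last two types in (4) and assumption 2 give
$$\|\hat J_k-J_k\|+\|\hat\Omega_k-\Omega_k\|\le C(D_k/\ell+m\varepsilon+h).$$
By (a) this is $o_p(1)$ uniformly in $k$. The bound for $\hat\sigma_k$ follows because $\sigma_k$ is a Lipschitz function of $(J_k,\Omega_k)$ on a neighbourhood of fixed size. ∎

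Let $\zeta$ be the vector that stacks, over all $k$ and $\tau$, the blocks $(n^{1/2}(g_k-Pg_k)/a,\ \xi_k)$. Its coordinates are centred, and they are bounded by $C$ by lemma 1. For a vector $x$ with corresponding blocks $(x_{k0},x_k')$, define
$$Q_k(x)=wnPg_k+\ell^{1/2}x_{k0}+\tfrac12w\,\chi(x_k')^{\rm T}J_k^{-1}\chi(x_k').$$
Here $\chi$ acts on each coordinate by $\chi(v)=m\ell^{1/2}\chi_0\{v/(m\ell^{1/2})\}$, where $\chi_0$ is a fixed smooth function with compact support that equals the identity on $[-1,1]$. On $\mathcal A$ we have $Q_k(\mathbb G_n\zeta)=wH_k^\circ$. If $m\to\infty$, then $Q_k(\mathbb G\zeta)=wH_k$ for all $k$ with probability tending to 1.

Call a function $\Xi(x)$ *regular* if $\sup_x\|\nabla^r\Xi\|_1\lesssim\ell^{r/2}$ for $r=1,2,3$, where $\|\cdot\|_1$ is the sum of the moduli of all entries. Each $Q_k$ is regular. From $\partial_j\pi_k=\pi_k\{I(j=k)-\pi_j\}$ and the chain rule, uniformly in $b\in\mathbb R^p$,
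$$\|\nabla^r[\pi_k\{mQ(x)+b\}]\|_1\lesssim\ell^{r/2}\,\pi_k\{mQ(x)+b\},\qquad r=1,2,3. \tag{7}$$
The following functions are therefore regular:
$$\sum_k\pi_k^2(mQ),\qquad\Psi(mQ+b)-\Psi(mQ),\qquad \Xi_\phi=\sum_{\mathbf k}\pi_{\mathbf k}\,\phi\big[\mathbf k,\{\ell^{1/2}(J_{k_\tau}^{-1}x'_{k_\tau})_2\}_{\tau\in\mathcal T}\big]. \tag{8}$$
In the last one, $\mathbf k=(k_\tau)$ ranges over $\{1,\ldots,p\}^L$ and $\pi_{\mathbf k}$ is the product over levels of $\pi_{k_\tau}(mQ)$. The function $\phi(\mathbf k,\cdot)$ and its first three derivatives are bounded by a fixed constant.

**Lemma 4.** Let $V_1,\ldots,V_n$ be independent, identically distributed, centred vectors with coordinates bounded by $C$. Let $\Delta$ be the largest modulus of an entry of ${\rm cov}(V_1)-{\rm cov}_P(\zeta)$. For regular $\Xi$,
$$\Big|E\,\Xi\Big(n^{-1/2}\sum_iV_i\Big)-E\,\Xi(\mathbb G\zeta)\Big|\lesssim\ell\Delta+\delta .$$

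*Proof.* Take $\mathbb G$ independent of the $V_i$, and put $Z_t=(t/n)^{1/2}\sum_iV_i+(1-t)^{1/2}\mathbb G\zeta$. Gaussian integration by parts gives
$$2\frac{d}{dt}E\,\Xi(Z_t)=(tn)^{-1/2}\sum_iE\{V_i^{\rm T}\nabla\Xi(Z_t)\}-E\langle{\rm cov}_P(\zeta),\nabla^2\Xi(Z_t)\rangle .$$
Expand the $i$th gradient about $Z_t-(t/n)^{1/2}V_i$, which is independent of $V_i$. Then move the argument of the resulting Hessian back to $Z_t$. The first term becomes $E\langle{\rm cov}(V_1),\nabla^2\Xi(Z_t)\rangle$, with an error of at most $Cn^{-1/2}\sup\|\nabla^3\Xi\|_1\lesssim\delta$. Integrate over $t$. ∎

**Lemma 5.** For every sequence $\beta\to\infty$, $\sum_k\pi_k^2(\beta wH)\to1$ in probability. Moreover $a/|z_K|=O_p(1)$, where $z_k=n^{1/2}\theta_k+W_k$.

*Proof.* Write $\pi_k=\pi_k(\beta wH)$. All orders below are uniform in the indices. Let
$$\mathcal N=\{k:H_k\ge\max_jH_j-a\ell^{1/2}\beta^{-1/2}\}.$$
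The total weight outside $\mathcal N$ is at most $p\exp(-\beta^{1/2}\ell)$, which tends to 0. The Gaussian maximal inequality gives $U_k=O_p(\ell^{1/2})$ and $H_k-nPg_k=O_p(a\ell^{1/2})$. Hence
$$nPg_k=\max_jnPg_j-O_p(a\ell^{1/2}),\qquad k\in\mathcal N. \tag{9}$$

*Step 1: the leading predictors have large fitted slopes.* We show that
$$a\big/\min_{k\in\mathcal N}|z_k|=O_p(1), \tag{10}$$
which includes the second assertion. Passing to subsequences, we may assume that $a/\ell^{1/2}$ is either bounded or tends to infinity, and likewise for $p$.

If $a/\ell^{1/2}\to\infty$, then (9) and lemma 1 give $n\theta_k^2\ge ca^2-o_p(a^2)$ on $\mathcal N$. Since $W_k=o_p(a)$, (10) follows.

Now let $a=O(\ell^{1/2})$. Put $v_k=n^{1/2}(\alpha_k-q,\theta_k)^{\rm T}=O(\ell^{1/2})$ and $\psi_0=\psi(Y-q)$. By (6), $nPg_k=v_k^{\rm T}J_kv_k/2+o(\ell)$. The density bound gives, in $L^2(P)$,
$$\|n^{1/2}g_k-v_k^{\rm T}\xi_k\|=O\{(\ell\varepsilon)^{1/2}\},\qquad\|\psi(e_k)-\psi_0\|=O(\varepsilon^{1/2}).$$
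It follows that $H_k=(v_k+U_k)^{\rm T}J_k(v_k+U_k)/2+o_p(\ell)$.

Expanding the identity $P\psi_0=P\psi(e_k)=0$ gives $(J_kv_k)_1=O(\ell^{1/2}\varepsilon)$. The first coordinate of $J_k(v_k+U_k)$ is therefore $\mathbb G\psi_0+o_p(\ell^{1/2})$. Also $J_{k,11}=f_Y(q)+o(1)$, where $f_Y$ is the density of $Y$. Completing the square, with $\omega_k=1/(J_k^{-1})_{22}\in[c,C]$, we obtain
$$H_k=\frac{(\mathbb G\psi_0)^2}{2f_Y(q)}+\tfrac12\omega_kz_k^2+o_p(\ell). \tag{11}$$
So $z_k^2\ge c\max_jz_j^2-o_p(\ell)$ on $\mathcal N$.

By Anderson's inequality, $\max_j|z_j|$ is stochastically at least $\max_j|W_j|$. For bounded $p$, (10) now follows from $\sigma_1\ge c$. For $p\to\infty$, note that
$$W_k=\mathbb G\{\psi(e_k)(X_k-J_{k,12}/J_{k,11})\}/\omega_k .$$
Replace $\psi(e_k)$ by $\psi_0$, and use $|\psi_0|\ge\min(\tau,1-\tau)$ and assumption 1. This shows that $E(W_j-W_k)^2\ge c$ for $j\ne k$ and large $n$. Sudakov's inequality gives $E\max_jW_j\ge c\ell^{1/2}$, while ${\rm var}(\max_jW_j)\le C$. This proves (10).

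*Step 2: integration by parts.* Write $\mathbb Gf=\langle f-Pf,N\rangle$, where $N$ is standard normal in the subspace of $L^2(P)$ spanned by the coordinates of $\zeta$. As a function of $N$, $H_k$ is convex. Its gradient is $d_k-Pd_k$, where $d_k=n^{1/2}g_k+U_k^{\rm T}\xi_k$ and $U_k$ is held fixed under $P$.

The Laplacian of $\Theta=\Psi(\beta wH)/(\beta w)$ is therefore at least $\frac12\beta w\sum_{j,k}\pi_j\pi_k{\rm var}_P(d_j-d_k)$. Its expectation equals
$$E\langle N,\nabla\Theta\rangle\le E\max_k|n^{1/2}\mathbb Gg_k+U_k^{\rm T}J_kU_k|\le Ca\ell^{1/2}.$$
Consequently
$$E\sum_{j,k}\pi_j\pi_k\,{\rm var}_P(d_j-d_k)\le Ca^2/\beta. \tag{12}$$

*Step 3: the gradients are separated.* Put $\bar d_k=n^{1/2}\{\rho(Y-q)-\rho(e_k-n^{-1/2}U_k^{\rm T}\tilde X_k)\}$. Then $\|d_k-\bar d_k\|=O_p\{(\ell\varepsilon)^{1/2}\}=o_p(a)$. By lemma 1, with probability tending to 1, $\|\bar d_j-\bar d_k\|\ge c|z_k|$ for all $j\ne k$. For $j,k\in\mathcal N$, (9) gives $P(d_j-d_k)=O_p(a\varepsilon)=o_p(a)$. Hence, for distinct $j,k\in\mathcal N$,
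$${\rm var}_P(d_j-d_k)^{1/2}\ge c|z_k|-o_p(a).$$
By (10) and (12), the sum of $\pi_j\pi_k$ over such pairs is $O_p(1/\beta)$. The weight outside $\mathcal N$ vanishes, so $1-\sum_k\pi_k^2=o_p(1)$. ∎

**Lemma 6.** Let $y$ and $b$ be random vectors in $\mathbb R^p$ with all $b_k\ge0$, and let $k^\circ$ maximize $y_k$. Suppose that $\sum_k\pi_k^2(y)\to1$ and $\Psi(y+b)-\Psi(y)\to0$ in probability. Then $\pi_{k^\circ}(y)\to1$ and $b_{k^\circ}\to0$ in probability. With probability tending to 1, every $y'$ with $|y_k'-y_k|\le b_k$ for all $k$ has its unique maximum at $k^\circ$.

*Proof.* We have $\pi_{k^\circ}(y)\ge\sum_k\pi_k^2(y)\to1$ and $\sum_k\pi_k(y)\exp(b_k)\to1$. Thus $b_{k^\circ}\to0$ and $\sum_{k\ne k^\circ}\pi_k(y)\exp(b_k)\to0$. Once the last sum is below $\pi_{k^\circ}(y)\exp(-b_{k^\circ})$, we have $y_k+b_k<y_{k^\circ}-b_{k^\circ}$ for all $k\neq k^\circ$. ∎

*Proof of theorem 1.* Assumption 4 gives $\delta\le h\ell\to0$. Take
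$$m=\log\{1/(h\ell)\},\qquad r_k=m^6(D_k+h\ell).$$
Then $m\to\infty$, and every non-negative quantity $\lesssim(h\ell)^{1/2}$ tends to 0. Put $y=mQ(\mathbb G_n\zeta)$ and $b=mr$.

By lemma 5 with $\beta=m$, $E\sum_k\pi_k^2\{mQ(\mathbb G\zeta)\}\to1$. Lemma 4 with $\Delta=0$ then gives $\sum_k\pi_k^2(y)\to1$ in probability.

Changing one observation changes each $y_k$ and $b_k$ by an amount $\lesssim\varepsilon$. So $\pi(y+b)$ is $s$-stable with $s\lesssim\varepsilon$. By (3) and lemma 3(a),
$$E\{\Psi(y+b)-\Psi(y)\}\lesssim\delta^{1/2}+\delta+h\ell\lesssim(h\ell)^{1/2}. \tag{13}$$
Lemma 6 therefore applies. With probability tending to 1, the left-hand side of (5) is at most $r_k$ for all $k$, and in particular $|mw\hat H_k-y_k|\le b_k$. Hence $\Pr(\hat k=k^\circ)\to1$ and $r_{\hat k}=o_p(1)$. At every level we thus have
$$\pi_{\hat k}(y)=1-o_p(1),\qquad\ell^{1/2}|\hat u_{\hat k}-J_{\hat k}^{-1}M_{\hat k}|=o_p(1),\qquad\ell|\hat\sigma_{\hat k}-\sigma_{\hat k}|=o_p(1). \tag{14}$$

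Let $\hat{\mathbf k}$ and $\mathbf K$ collect the indices over the levels. By (14) and lemmas 4 and 5, uniformly over $\phi$ as in (8),
$$\begin{aligned}E\phi[\hat{\mathbf k},\{(n\ell)^{1/2}(\hat\theta_n-\theta_{\hat k})\}_\tau]&=E\,\Xi_\phi(\mathbb G_n\zeta)+o(1)=E\,\Xi_\phi(\mathbb G\zeta)+o(1)\\&=E\phi\{\mathbf K,(\ell^{1/2}W_K)_\tau\}+o(1).\end{aligned} \tag{15}$$
Smoothing in the second argument extends (15), uniformly, to functions that are 1-Lipschitz for the bounded metric $I(\mathbf k\ne\mathbf k')+\min(1,|z-z'|)$. By Kantorovich–Rubinstein duality, the two random elements in (15) have a coupling in which their expected distance tends to 0. Generate the sample and $\mathbb G$ from their conditional laws given these elements. This gives the first two relations in (2), and (14) gives the third. ∎

### A.2. Proof of corollary 1

**Lemma 7.** Let $\eta_n\to0$.

(a) We have $\sup_{t\in\mathbb R^p}\Pr(|W_K-t_K|\le\eta_n\ell^{-1/2})\to0$.

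(b) Put $A_{\mathbf k}=\sum_\tau(W_{k_\tau}/\sigma_{k_\tau})^2$. If $H_0$ holds at every level, then $\sup_{t\in\mathbb R}\Pr(|A_{\mathbf K}-t|\le\eta_n)\to0$.

*Proof.* In this proof let $m\to\infty$ so slowly that $m^r(\eta_n+\varepsilon)\to0$ for all $r$. Put $\pi_k=\pi_k\{mQ(\mathbb G\zeta)\}$, viewed as a function of the normal vector $N$ in lemma 5. By (7), $|\nabla\pi_k|\lesssim\ell^{1/2}\pi_k$, and the same holds for the products $\pi_{\mathbf k}$. By lemma 5, $E\pi_{\mathbf K}\to1$.

(a) Let $\varphi_k(v)=\int_{-\infty}^vI(|u-t_k|\le\eta_n\ell^{-1/2})\,du$, so that $0\le\varphi_k\le2\eta_n\ell^{-1/2}$. Integration by parts gives
$$\sigma_k^2E\{\pi_k\varphi_k'(W_k)\}=E[\varphi_k(W_k)\{W_k\pi_k-\langle\nabla W_k,\nabla\pi_k\rangle\}].$$
Sum over $k$ and use $E\max_k|W_k|\le C\ell^{1/2}$ to obtain $E\sum_k\pi_k\varphi_k'(W_k)\lesssim\eta_n$. The probability in (a) exceeds this expectation by at most $E(1-\pi_K)$.

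(b) Let $\varphi(v)=\int_{-\infty}^vI(|u-t|\le\eta_n)\,du$. Let $N_{\mathbf k}$ be the projection of $N$ on the span of the vectors $\nabla W_{k_\tau}$, which has dimension $d_{\mathbf k}\le L$. Since $\langle N_{\mathbf k},\nabla A_{\mathbf k}\rangle=2A_{\mathbf k}$, integration by parts gives
$$2E\{\pi_{\mathbf k}A_{\mathbf k}\varphi'(A_{\mathbf k})\}=E[\varphi(A_{\mathbf k})\{(|N_{\mathbf k}|^2-d_{\mathbf k})\pi_{\mathbf k}-\langle N_{\mathbf k},\nabla\pi_{\mathbf k}\rangle\}].$$
As $E\max_{\mathbf k}|N_{\mathbf k}|^2\le C\ell$, the sum over $\mathbf k$ is $\lesssim\eta_n\ell$. The probability in (b) is therefore at most
$$\Pr(A_{\mathbf K}<\ell/m)+E(1-\pi_{\mathbf K})+Cm^C\eta_n .$$
The first term vanishes by the second assertion of lemma 5. ∎

The total variation statement in corollary 1 is immediate from (2). For the second statement, use the same coupling. When $\hat k=K$, the sample event at level $\tau$ is
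$$n^{1/2}(\hat\theta_n-\theta_K)\le t_\tau\hat\sigma_n-n^{1/2}(\theta_K-c_K).$$
By (2) there is a sequence $\eta_n\to0$ such that, with probability tending to 1 and for all $|t_\tau|\le A\ell^{1/2}$, this event can differ from the Gaussian event only if
$$|W_K-t_\tau\sigma_K+n^{1/2}(\theta_K-c_K)|\le\eta_n\ell^{-1/2}.$$
Apply lemma 7(a) at each level. Under the additional condition in the corollary, both statistics are $O_p(\ell^{1/2})$, so we may let $A\to\infty$. ∎

### A.3. Proof of theorem 2

Let $m$ and $r_k$ be as in the proof of theorem 1. By lemma 3, $\hat J_k$ and $\hat\sigma_k$ are consistent uniformly in $k$. By Hoeffding's inequality given the data, $\max_k|M_k^*|=O_p(\ell^{1/2})$. These two facts do not need $H_0$.

(a) Under $H_0$ we have $g_k=0$, $e_k=Y-q$ and $w=1$. Lemma 3(b), applied with arbitrary constant $m$, shows that $T_n$ and $T_n^*$ are $O_p(\ell^{1/2})$. So $\Pr^*(R_n^*\ne V_n^*)=o_p(1)$, and it suffices to treat $V_n^*$.

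Let $\hat\zeta$ have blocks $(0,\psi(\hat e_{\hat k})\tilde X_k)$, and put $x^*=\mathbb G_n^*\hat\zeta$. When $\mathcal A$ holds at all levels, $\hat\zeta$ differs from $\zeta$ only at observations with $|Y_i-q|\le Cm\varepsilon$ for some level. These form a fraction $O_p(m\varepsilon)$ of the sample. By Hoeffding's inequality, all entries of the sample covariance matrix of $\zeta$ are within $O_p(\varepsilon)$ of their population values.

Given the data, lemma 4 therefore applies to $x^*$ with $\Delta=O_p(m\varepsilon)$. Take $\mathbb G$ independent of the data. Uniformly over the functions in (8), including those with a data-dependent $b$,
$$E\{\Xi(x^*)\mid\text{data}\}=E\{\Xi(\mathbb G\zeta)\mid\text{data}\}+o_p(1). \tag{16}$$

Put $y=mQ(x^*)$ and $b=mr$. The first function in (8) and lemma 5 give $\sum_k\pi_k^2(y)\to1$ in probability. Given $\mathbb G$, the weights $\pi\{mQ(\mathbb G\zeta)+b\}$ are $s$-stable with $s\lesssim\varepsilon$. So (13) holds with $mQ(\mathbb G\zeta)$ in place of $y$. The second function in (8) is non-negative, and (16) now gives $\Psi(y+b)-\Psi(y)=o_p(1)$. Thus lemma 6 applies.

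With probability tending to 1, all $|M_k^*|$ are at most $m\ell^{1/2}$, and by (5), for all $k$,
$$\left|\tfrac12M_k^{*\rm T}\hat J_k^{-1}M_k^*-Q_k(x^*)\right|+\ell^{1/2}\left|\frac{(\hat J_k^{-1}M_k^*)_2}{\hat\sigma_k}-\frac{(J_k^{-1}M_k^*)_2}{\sigma_k}\right|\le Cm^5(D_k+h\ell)\le r_k .$$
Lemma 6 yields $\pi_{K^*}(y)=1-o_p(1)$ and $V_n^*=(J_{K^*}^{-1}M^*_{K^*})_2/\sigma_{K^*}+o_p(\ell^{-1/2})$.

Now apply (16) to $\Xi_\phi$, as in (15). The bounded Lipschitz distance between the conditional law of $(\ell^{1/2}V_n^*)_\tau$ and the law of $(\ell^{1/2}W_K/\sigma_K)_\tau$ tends to 0 in probability. Given the data, $(V_n^*)_\tau$ can thus be coupled with $(W_K/\sigma_K)_\tau$ with error $o_p(\ell^{-1/2})$. By theorem 1, the same holds unconditionally for $(T_n)_\tau$.

All these variables are $O_p(\ell^{1/2})$, so the corresponding sums of squares differ by $o_p(1)$. Lemma 7 converts the couplings into uniform convergence of the distribution functions. It also shows that the largest atoms of $W_K/\sigma_K$ and $A_{\mathbf K}$ vanish, which gives the limiting rejection probabilities.

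(b) The two facts at the start of the proof give $V_n^*=O_p(\ell^{1/2})$. The critical values are therefore $O_p(\ell^{1/2})$ for $T_n$ and $O_p(\ell)$ for $S_n$. Theorem 1 and lemma 5 give $a/|T_n|=O_p(1)$, and $a/\ell^{1/2}\to\infty$ at the level in question. ∎

### A.4. Proof of theorem 3

Here $\gamma_k=0$, $g_k=0$ and $J_k$ is the identity matrix, and assumptions 1–3 hold with $B=2$. Replacing $\mathbb G$ by $-\mathbb G$ fixes $K$ and changes the sign of $W_K$. Hence $\Pr(W_K>0)=1/2$.

Write $\kappa=-f'(0)$ and $\mu_3=EX_k^3=2^{-1/2}$. Define $D_k$ with the normal kernel and $h=\varepsilon$; this choice does not affect $\hat\theta_n$. By lemma 3(b), there is a constant $m$, depending only on $\eta$, such that $\Pr(\mathcal A^c)\le\eta/2$ for large $n$. Note that $\delta\to c_0^{3/2}$.

*Step 1: the cubic term.* We have $M_k=(N_0,N_k)^{\rm T}/2$, where
$$N_0=n^{-1/2}\sum_i{\rm sign}(Y_i),\qquad N_k=n^{-1/2}\sum_i{\rm sign}(Y_i)X_{ik}.$$
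Uniformly on $|u|\le m\ell^{1/2}$,
$$nPf_{k,u}=\tfrac12|u|^2-\frac{\kappa}{6n^{1/2}}E(u^{\rm T}\tilde X_k)^3+O(\ell^2/n).$$
On this disc the cubic term has gradient $O(\ell/n^{1/2})=o(1)$. When maximizing $u^{\rm T}M_k-nPf_{k,u}$, we may therefore evaluate the cubic term at $u=M_k$, at a cost of $o(1)$. We may then drop $N_0=O_p(1)$ from it, at a cost of $o_p(1)$. On $\mathcal A$, uniformly in $k$, this gives
$$\left|8\hat H_k-N_0^2-N_k^2-\frac{\kappa\mu_3N_k^3}{6n^{1/2}}\right|\le8D_k+o_p(1). \tag{17}$$

*Step 2: bounds that do not depend on $f$.* We use Cramér's theorem in the form given by Feller (1943). If a sum $S$ of independent centred variables, each bounded in modulus by $\lambda$, has variance 1, then
$$\Pr(S>x)=\bar\Phi(x)\exp[O\{\lambda(1+x^3)\}]$$
for $x\ge0$ with $\lambda(1+x)$ sufficiently small. Here $\bar\Phi$ is the normal tail function and the constants are absolute.

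Given the responses, $N_1,\ldots,N_p$ are independent. On $[0,2\ell^{1/2}]$, both of their tails are thus within a factor of $\bar\Phi$ that depends only on $c_0$. Let $\bar\Phi(z_0)=1/p$, so that $z_0^2\sim2\ell$, and let $j$ maximize $N_k$ over $1\le k\le p$. The tail bounds give $\Pr(N_j>0)\to1$ and
$$N_j^2-z_0^2=O_p(1),\qquad\max_{k\ge1}N_k^2-z_0^2=O_p(1).$$
Integrating the tails also gives, for fixed $A$,
$$pE\{\exp(N_1^2-z_0^2)I(N_1^2\le z_0^2+A)\}=O\{pz_0^{-1}\exp(-z_0^2/2)\}=O(1).$$
Put $y_k=\min(N_k^2,4\ell)-z_0^2$. The truncation is inactive with probability tending to 1. Hence $\Psi(y)=O_p(1)$ and $1/\pi_j(y)=O_p(1)$. The joint law of the $N_k$ does not depend on $f$.

Both $\pi(y)$ and $\pi(y+8D)$ are $s$-stable with $s\lesssim\varepsilon$. By (3) and lemma 3(a),
$$\max_k(y_k+8D_k)\le\Psi(y)+8\sum_k\pi_k(y+8D)D_k=O_p(1),\qquad D_j\le\frac{\sum_k\pi_k(y)D_k}{\pi_j(y)}=O_p(1).$$
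The constants in lemma 3(a) are free of $\Lambda$. So there is an $A$, depending only on $c_0$ and $\eta$, such that, with probability at least $1-\eta-o(1)$, the event $\mathcal A$ holds and
$$\max_{k\ge1}(N_k^2+8D_k)\le z_0^2+A,\qquad N_j^2-8D_j\ge z_0^2-A. \tag{18}$$

*Step 3: the sign of the winner.* On this event, $\hat H_{\hat k}\ge\hat H_j$ together with (17) and (18) gives
$$n^{-1/2}N_{\hat k}^3\ge n^{-1/2}N_j^3-\frac{12A}{\kappa\mu_3}-o_p(1)=(2c_0)^{3/2}-\frac{12A}{\kappa\mu_3}-o_p(1).$$
Take $\kappa_0=12A/(\mu_3c_0^{3/2})$. For $\kappa\ge\kappa_0$ the right-hand side is at least $(2^{3/2}-1)c_0^{3/2}-o_p(1)$. Hence $N_{\hat k}\ge\ell^{1/2}$, apart from an event of vanishing probability. By (5) and lemma 3(a), $n^{1/2}\hat\theta_k=N_k/2+o_p(\ell^{1/2})$ on $\mathcal A$, uniformly in $k$. Therefore $\liminf\Pr(\hat\theta_n>0)\ge1-\eta$.

Finally, lemma 5 gives $\ell^{1/2}/|W_K|=O_p(1)$. The second relation in (2) would force $\hat\theta_n$ and $W_K$ to have the same sign with probability tending to 1, which is impossible for $\eta<1/2$. ∎
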